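# Shallow sigmoidal networks beat the ridgelet transform by following a spanning tree of the spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that in every input dimension $m\ge2$, the global optimum of a finite-width tanh network can be polynomially better than every ridgelet expansion of the same length with polynomially bounded coefficients. To reproduce a sum of plane waves, a ridgelet expansion pays the length of the *star* joining each frequency to the origin. We show that an unconstrained network pays essentially only the length of a *minimum spanning tree* of the frequencies, plus their number. As a first consequence, there are targets on which tanh networks square the best ridgelet rate. As a second, the optimal approximation exponent of tanh networks on Barron's class is $\frac12+\frac1m$, whereas it is $\frac12+\frac1{2m}$ under any polynomial bound of degree at least two on the output weights. The upper bounds also hold for the logistic, Gaussian, softplus and GELU activations.

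## 1 Introduction

Backpropagation (BP) training of a shallow network is a non-convex problem, and little is known about the shape of its global optimum. Sonoda et al. (2018) proposed that this shape is given by the ridgelet transform. They observed that the neurons of trained tanh networks gather where the ridgelet spectrum of the target is large. They also expressed the ridge-regularized optimum, for a prescribed distribution of hidden parameters, as a modified ridgelet transform.

This study concerns the problem behind that proposal, in which the width $p$ is finite and all parameters are free. If the ridgelet spectrum describes the optimum, then the width needed to fit a target should be about the number of cells in which its spectrum is large. We show that this picture holds for the targets we study when the output weights are polynomially bounded, and that it fails by a power of $p$ when they are not.

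A motivating example is the function of two variables
$$f_k(x)=\sum_{n=1}^k\cos(kx_1+nx_2).\tag{1}$$
It consists of $k$ waves in different directions, each oscillating about $k$ times, so its ridgelet spectrum fills about $k^2$ cells. A tanh network with polynomially bounded output weights indeed needs $k^{2-o(1)}$ neurons to fit it. Without the bound, $O(k\log^2k)$ neurons suffice.

The explanation is geometric. Joining each frequency $(k,n)$ separately to the origin takes length about $k^2$, while two segments of total length $2k$ connect them all. Our main theorem says that $N$ frequencies connected to the origin by a tree of length $\ell$ require only $(N+\ell)^{1+o(1)}$ neurons, uniformly in the dimension.

The theorem determines the approximation exponent of the standard sigmoid on the class of Barron (1993). For $m\ge2$ the worst-case errors are as follows.

| Networks | Error on Barron's class | Source |
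|---|---|---|
| sigmoidal | $O(p^{-1/2})$ | Barron (1993) |
| sigmoidal | $O(p^{-1/2-1/(2m)})$ | Makovoz (1996) |
| tanh, polynomially bounded output weights | exactly $p^{-1/2-1/(2m)+o(1)}$ | Theorem 4.8 |
| tanh, global optimum | exactly $p^{-1/2-1/m}$, up to logarithms | Theorem 4.8 |

## 2 Preliminaries

### 2.1 Mathematical Notation

Throughout, $m\ge2$ and $B$ is the closed unit ball of $\mathbb R^m$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over $B$, with Lebesgue measure. We write $\widehat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. The *mass* of a sum of plane waves $\sum\gamma_\xi e^{i\xi\cdot x}$ is $\sum|\gamma_\xi|$. The letters $c,C$ denote positive constants that may depend on the fixed parameters of a statement. A constant $C_h$ depends on $h$ only.

### 2.2 Problem Settings

**Neural Network.** A network of width $p$ is
$$g(x)=\sum_{j=1}^pc_j\,\sigma(a_j\cdot x-b_j),\qquad a_j\in\mathbb R^m,\quad b_j,c_j\in\mathbb R .$$

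**Activation Function.** We use two conditions on $\sigma$.

- **(E)** *Exponential tail.* There are real sequences $\alpha_n,\beta_n,\gamma_n,\delta_n$ such that $\gamma_n\sigma(\alpha_nt-\beta_n)+\delta_n\to e^t$ locally uniformly on $\mathbb R$.
- **(S)** *Symbol bounds.* The function $\sigma$ is smooth away from $0$, and there is $\kappa\ge0$ such that $|\sigma^{(r)}(t)|\le C(r)|t|^{-r}(1+|t|)^\kappa$ for all $r\ge0$ and $t\neq0$.

For example, as $b\to\infty$,
$$\tfrac12e^{2b}\big(1+\tanh(t/2-b)\big)\to e^t,\qquad e^{b^2}e^{-(t/(2b)-b)^2}\to e^t .$$
Both conditions hold for tanh, the logistic function, the Gaussian and erf with $\kappa=0$, and for softplus, SiLU and GELU with $\kappa=1$. Condition (S) also holds for ReLU, the step function and every Schwartz function.

**Cost Function.** The optimal value of BP training at width $p$ is
$$E_p(f)=\inf\{\|f-g\|_2: g\text{ has width at most }p\}.$$
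Under (S), the *weight* of a network is $W(g)=\sum_j|c_j|(1+|a_j|+|b_j|)^\kappa$. For tanh this is $\sum_j|c_j|$, and it does not restrict the hidden parameters. Let $E_p^A(f)$ be the infimum above under the additional constraint $W(g)\le p^A$. We call such networks *tame*.

Tame networks cover the two settings in which ridgelets are used. A $p$-term sum of Schwartz ridgelets with polynomially bounded scales and coefficients is a tame network. Also, when $\kappa=0$, the minimizer of $\|f-g\|_2^2+\beta\sum c_j^2$ over the output weights has $W(g)\le\sqrt{p/\beta}\,\|f\|_2$, whatever the hidden parameters are. It is therefore tame if $\beta$ is at least a fixed negative power of $p$.

### 2.3 Ridgelet Transform

The ridgelet transform is $R[f](a,b)=\int f(x)\overline{\rho(a\cdot x-b)}\,dx$. We fix a Schwartz function $\rho$ with $0\le\widehat\rho\le1$, such that $\widehat\rho$ is supported in $[\frac12,3]$ and equals $1$ on $[\frac34,\frac52]$. We also fix a real even smooth window $\chi$, supported in $B$, with $\widehat\chi\ge0$ and $\widehat\chi(0)>0$.

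The *spectrum at scale $k$* is the function on $\mathbb S^{m-1}\times\mathbb R$ given by
$$R_kf(\omega,b):=R[\chi f](k\omega,b)=\frac1{2\pi}\int\widehat{\chi f}(\tau k\omega)\,\widehat\rho(\tau)\,e^{i\tau b}\,d\tau.\tag{2}$$
Plancherel's theorem in $b$ and polar coordinates give
$$\|R_kf\|_{L^2}^2=\frac{k^{-m}}{2\pi}\int|\widehat{\chi f}(\xi)|^2\,\widehat\rho(|\xi|/k)^2\,(|\xi|/k)^{1-m}d\xi\le Ck^{-m}\|f\|_2^2.\tag{3}$$

**Brief History.** The transform is due to Murata (1996) and Candès (1998). The view that ridgelet thresholding does as well as fitting a sigmoidal network goes back to Candès (1998, 2002), and our results on tame networks are in that spirit. Sonoda, Ishikawa and Ikeda (2021) proved that ridge regression converges to a ridgelet spectrum when the hidden parameters equidistribute.

For Barron's class, the best earlier exponent we know for tanh networks is Makovoz's $\frac12+\frac1{2m}$. Lower bounds with exponent $\frac12+\frac1m$ go back to Barron (1992). Siegel and Xu (2024) showed that Makovoz's exponent is sharp, for bounded output weights, on the convex hull of sigmoidal neurons, which is a larger class. The exponent $\frac12+\frac1m$ was known to be attained by sparse trigonometric sums and cosine networks (DeVore and Temlyakov, 1995; Siegel and Xu, 2022), where a plane wave costs a single neuron.

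Several of our tools are borrowed. Coalescing neurons were used by Mhaskar (1996) to produce polynomials, and exponential sums appear among the limits of tanh networks described by Bioli et al. (2026). Counting the cells that one neuron can influence is used for ReLU networks by Wang (2026). The comb in Proposition 4.5(b) is the strip method of Few (1955). The proof of Theorem 4.8(b) follows Bartlett and Williamson (1996) and Maiorov and Meir (2000). The new ingredient is Proposition 4.4. Its proof joins complex lines by thin necks, as in the plumbing of nodal curves, and tunes the necks so that one maximum principle controls all the lines.

### 2.4 Main Problem

We ask whether $E_p(f)$ decays at the rate dictated by the ridgelet spectrum of $f$, and if not, what else an optimal network can exploit.

## 3 Details on the Motivating Example

This section illustrates the mechanism for (1). It is not used in the proofs.

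By (E), a saturated neuron imitates a real exponential $e^{a\cdot x}$. If $n$ such neurons coalesce along a real curve $a(\tau)$, they produce the first $n$ Taylor coefficients of $\tau\mapsto e^{a(\tau)\cdot x}$. These coefficients allow us to extrapolate to complex $\tau$, where $a(\tau)$ may be purely imaginary and the exponential is a plane wave.

A straight line through the origin reaches the plane waves of one direction only. Consider instead, for a small $r>0$, the curve
$$z(\zeta)=\Big(k\zeta,\ \frac{kr}{\zeta-1}+\frac{kr}{\zeta+1}\Big).$$
Then $a(\tau)=iz(i\tau)=\big(-k\tau,\ 2kr\tau/(1+\tau^2)\big)$ is real, while $z(1+r/y)\approx(k,ky)$. So this one curve passes close to all frequencies of $f_k$.

The cost of extrapolation is measured by the rational function $\zeta^n(\zeta^2-1)^{-n_1}$. For a suitable $r$, a multiple of it dominates $e^{iz(\zeta)\cdot x}$ on a large circle and on two tiny circles around $\pm1$, yet is small at the points $1+r/y$. This requires $n$ and $n_1$ to be only of order $k$, up to logarithms. The costs of the two segments therefore add instead of multiplying.

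The resulting neurons have small slopes and large biases. None of them lies in the region where the ridgelet spectrum of $f_k$ is large.

## 4 Theory

All proofs are in Appendix B.

### 4.1 Tame Networks and the Star

Fix $0<\eta<1$ and $k\ge1$. The *box* of a neuron $(a,b)$ with $a\ne0$ is the set of $(\omega,b')\in\mathbb S^{m-1}\times\mathbb R$ such that, for one common choice of sign,
$$\big|\omega\mp a/|a|\big|\le k^{\eta-1},\qquad\big|b'\mp kb/|a|\big|\le4k^\eta .$$
A neuron with $a=0$ has an empty box. Let $D$ be the union of the boxes of the neurons of $g$.

**Proposition 4.1.** *Assume (S). For every $M$ there is $C$ such that $\|R_kg\|_{L^2(D^c)}\le CW(g)k^{-M}$. Hence, for every $f\in L^2(B)$,*
$$\|R_kf\|_{L^2(D^c)}\le Ck^{-m/2}\|f-g\|_2+CW(g)k^{-M}.$$

Thus a tame network that fits $f$ must have neurons wherever the spectrum of $f$ carries energy. This is a form of the observation of Sonoda et al. (2018). Counting boxes gives a lower bound on the width.

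**Theorem 4.2.** *Assume (S), and fix $A>0$ and $0<\eta<1$. Let $\Xi$ consist of $N\geq1$ points of $\{k\le|\xi|\le2k\}$ whose directions $\xi/|\xi|$ are at least $1/(4k)$ apart. Put $f_\Xi(x)=\sum_{\xi\in\Xi}\cos(\xi\cdot x)$. Then $\|f_\Xi\|_2\le C\sqrt N$. If $k$ is large enough, every network $g$ of width at most $Nk^{1-\eta}$ with $W(g)\le k^A$ satisfies*
$$\|f_\Xi-g\|_2\ge c\sqrt N .$$

The number $Nk$ is comparable to the length $\sum_\xi|\xi|$ of the star. A Riemann sum for the one-dimensional ridgelet representation attains this cost up to logarithms.

**Proposition 4.3.** *Let $\sigma=\tanh$, $k\ge1$, $q\ge3$ and $\omega\in\mathbb S^{m-1}$. There is a set of at most $Ck\log^4q$ neurons with the following property. Every wave $e^{i\lambda\omega\cdot x}$ with $|\lambda|\le k$ is within $Ce^{-\log^2q}$, uniformly on $B$, of a combination of these neurons with coefficients of modulus at most $C$.*

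### 4.2 Segment Trees

A *segment tree* is a finite rooted tree in which each vertex $v$ carries a vector $u_v\in\mathbb R^m$, and each vertex $w$ other than the root $o$ carries a number $y_w\in[-1,1]$. Its *base points* are defined by
$$\xi_o=0,\qquad\xi_w=\xi_v+y_wu_v\quad\text{if $w$ is a child of $v$}.$$
Thus $v$ stands for the segment $\xi_v+[-1,1]u_v$, and its children are attached along that segment. The *size* is $K=\sum_v(1+|u_v|)$. The *height* is the largest number of edges between the root and a vertex.

**Proposition 4.4.** *Assume (E). Consider a segment tree of size $K$ and height at most $h$, where $h\ge1$, and let $0<\varepsilon<1$. Let $f$ be the real part of a sum of plane waves of mass at most $1$ whose frequencies are base points. Then $\|f-g\|_\infty\le\varepsilon$ for some network $g$ of width at most*
$$C_h\,K\log^h(2K/\varepsilon).$$

Each level costs a logarithm, so we need trees that are both short and of small height.

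**Proposition 4.5.** *Let $\Xi\subset\mathbb R^m$ have $N\ge1$ points, and let $\ell(\Xi)$ be the length of a minimum spanning tree of $\Xi\cup\{0\}$.*

*(a) For every integer $h\ge1$, the set $\Xi$ is contained in the base points of a segment tree of height at most $h+1$ and size at most $C_h(N+N^{1/h}\ell(\Xi))$.*

*(b) If $\Xi\subset[-k,k]^m$, it is contained in the base points of a segment tree of height $m+1$ and size at most $C(N+kN^{1-1/m})$.*

### 4.3 Main Results

**Theorem 4.6 (spanning tree bound).** *Assume (E). Let $f=\operatorname{Re}\sum_{\xi\in\Xi}\gamma_\xi e^{i\xi\cdot x}$, where $\Xi$ has $N\geq1$ points. Let $h\ge1$ be an integer, $0<\varepsilon<1$, and $K=N+N^{1/h}\ell(\Xi)$. Then there is a network $g$ of width at most $C_hK\log^{h+1}(2K/\varepsilon)$ with*
$$\|f-g\|_\infty\le\varepsilon\sum_\xi|\gamma_\xi| .$$
*In particular, width $(N+\ell(\Xi))^{1+o(1)}$ suffices, uniformly in $m$, when $\varepsilon$ is any fixed negative power of $N+\ell(\Xi)$.*

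The next theorem answers the main problem in the negative, with one explicit target for each rate.

**Theorem 4.7 (the ridgelet rate can be squared).** *For $\alpha>0$, let*
$$f=\sum_{k\in\{8,8^2,8^3,\dots\}}k^{-2\alpha-1/2}f_k\in L^2(B),$$
*where $f_k$ is given by (1).*

*(a) Under (E), $E_p(f)\le C(p/\log^2p)^{-2\alpha}$ for $p\geq2$.*

*(b) Under (S), $E_p^A(f)\ge p^{-\alpha-o(1)}$ for every $A>0$. For $\sigma=\tanh$ and $A\ge2$, we have $E^A_p(f)=p^{-\alpha+o(1)}$.*

For this target, tanh networks whose errors are within a constant factor of the global optimum must have output weights that grow faster than every power of $p$.

For $s>0$, let $\mathcal B^s$ be the set of real functions on $B$ of the form $f(x)=\int e^{i\xi\cdot x}d\nu(\xi)$ with $\int(1+|\xi|)^sd|\nu|(\xi)\le1$. Barron's class corresponds to $s=1$.

**Theorem 4.8 (optimal rates on Barron classes).** *Let $p\ge2$.*

*(a) Under (E), every $f\in\mathcal B^s$ admits a network $g$ of width at most $p$ with*
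$$\|f-g\|_\infty\le Cp^{-\min\{s,\ \frac12+\frac sm\}}\log^Cp .$$

*(b) For $\sigma=\tanh$, with no restriction on the parameters,*
$$\sup_{f\in\mathcal B^s}E_p(f)\ge c\,(p\log p)^{-\frac12-\frac sm}.$$
*Hence (a) is sharp up to logarithms when $s\ge\frac m{2m-2}$, which includes $s=1$ for every $m\ge2$.*

*(c) For $\sigma=\tanh$ and every $A\ge2$,*
$$\sup_{f\in\mathcal B^s}E_p^A(f)=p^{-\min\{s,\ \frac12+\frac{2s-1}{2m}\}+o(1)}.$$
*The lower bound in (c) holds for every activation that satisfies (S).*

## 5 Conclusion

We have shown that the ridgelet spectrum constrains where a tame network puts its neurons, but does not determine the global optimum at finite width. An unconstrained network can share its neurons among frequencies in different directions, at a cost governed by a spanning tree. This can square the approximation rate, and it yields the optimal exponent on Barron's class.

These results concern the optimal value. They are consistent with the formula of Sonoda et al. (2018) for a fixed regularization parameter, and they do not assert that gradient descent finds the networks constructed here. We have not determined whether the tree length is necessary for a given sum of well-separated waves, whether the gain can exceed a square, or whether Theorem 4.8(a) is sharp for $s<m/(2m-2)$.

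## Appendix A. A Rational Curve along a Segment Tree

**Lemma A.1.** *Consider a segment tree of size $K$ and height at most $h$, and let $0<\varepsilon<1$. There exist an integer $n\le C_hK\log^h(2K/\varepsilon)$, an odd $\mathbb C^m$-valued rational function $z(\zeta)$ with real coefficients, a rational function $Q(\zeta)$, and a bounded open set $\Omega\subset\mathbb C$ containing $0$, with the following properties.*

1. *Neither $z$ nor $Q$ has a pole in $\overline\Omega$. The only zero of $Q$ in $\overline\Omega$ is $0$, and it has order $n$.*
2. *$|Q|\ge e^{|\operatorname{Im}z|}$ on $\partial\Omega$.*
3. *For every vertex $v$ there is $\zeta_v\in\Omega$ with $|z(\zeta_v)-\xi_v|\le\varepsilon/8$ and $|Q(\zeta_v)|\le\varepsilon/8$.*

*Proof.* Put $\delta=c_h(\varepsilon/K)^2$ and $L=\log(1/\delta)$. The constant $c_h\le1/100$ will be fixed in Step 2. Write $\operatorname{ch}(v)$ for the set of children of $v$, and $j^-$ for the parent of a vertex $j$.

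**Step 1: separation and symmetry.** List the children of each vertex in order of increasing $|y_w|$, and increase the modulus of the $l$-th number by $4l\delta$. There are at most $K$ vertices, so now $4\delta\le|y_w|\le2$, and the moduli for two siblings differ by at least $4\delta$. Each base point has moved by at most $4K^2\delta$.

Next, for every $v\ne o$ add a mirror vertex $\bar v$ with $u_{\bar v}=u_v$ and $y_{\bar v}=-y_v$. Its parent is the mirror of $v^-$, where $\bar o=o$. We work with this new tree and its base points until the end of the proof. It has size at most $2K$, and
$$4\delta\le|y_w|\le2,\qquad|y_w-y_{w'}|\ge4\delta\quad\text{for distinct siblings }w,w'.\tag{4}$$

**Step 2: multiplicities.** Starting from the leaves, define
$$S_v=\sum_{w\in\operatorname{ch}(v)}n_w,\qquad n_v=\big\lceil8LS_v+42|u_v|+4\big\rceil,\qquad n=n_o .$$
Since $n_v\le8LS_v+42(1+|u_v|)$, we have $n\le84K(8L)^h$. This is the required bound on $n$. Since $S_v\le n_v/2$, we also have $\sum_vn_v\le2n$. Finally, $K\le\sqrt{c_h/\delta}$ and $\sqrt\delta\,(8L)^h$ is bounded in terms of $h$. We can therefore fix $c_h$ so small that $n\delta\le1$.

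**Step 3: necks.** For $w\in\operatorname{ch}(v)$, define $r_w>0$ by
$$n_w\log\frac1{r_w}=2n_v-2n_w-n_v\log|y_w|+\sum_{j\in\operatorname{ch}(v)\setminus\{w\}}n_j\log|y_w-y_j|-\sum_{j\in\operatorname{ch}(w)}n_j\log|y_j|.\tag{5}$$
By (4) and $S_w\le n_w\le S_v$, the right side is at least $n_v-(L+3)S_v\ge4Ln_w$. Hence $r_w\le\delta^4$. By symmetry, $r_{\bar w}=r_w$.

Define Möbius functions of $\zeta$ by
$$t_o=\zeta,\qquad t_w=\frac{r_w}{t_v-y_w}\quad(w\in\operatorname{ch}(v)),$$
and put
$$z=\sum_vt_vu_v,\qquad Q=Q_0\prod_vt_v^{n_v},\qquad\Omega=\{\zeta:|t_v(\zeta)|<e^3\text{ for all }v\}.$$
The constant $Q_0>0$ is chosen in Step 4. Induction from the root gives $t_{\bar v}(\zeta)=-t_v(-\zeta)$. Thus $z$ is odd, and it has real coefficients.

At $\zeta=0$, induction and (4) give $|t_w|\le\delta^3$ for all $w\ne o$, so $0\in\Omega$. On $\overline\Omega$ every $t_v$ is finite, and therefore $t_w\neq0$ for every $w\ne o$. This proves property 1.

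**Step 4: only one coordinate varies at a time.** Fix a vertex $v$. Let $P_v$ be the set of points of the Riemann sphere at which
$$\delta\le|t_v|<\infty,\qquad|t_v-y_w|\ge\delta\quad\text{for all }w\in\operatorname{ch}(v).$$
Write $j\preceq v$ if $j$ lies on the path from $o$ to $v$, and $j\prec v$ if also $j\ne v$. For $j\prec v$, let $j^+$ be the next vertex on this path, and put $\tau_v(j)=y_{j^+}$. For $j\not\preceq v$, put $\tau_v(j)=0$. We claim that
$$|t_j-\tau_v(j)|\le\delta^3\quad\text{on }P_v,\text{ for every }j\ne v.\tag{6}$$

For $j\prec v$, argue along the path towards the root. If $|t_{j^+}|\ge\delta$, then $|t_j-y_{j^+}|=r_{j^+}/|t_{j^+}|\le\delta^3$. By (4) this gives $|t_j|\ge\delta$, and the induction continues.

For $j\not\preceq v$, argue away from the path. It suffices to show $|t_{j^-}-y_j|\ge\delta$. If $j^-=v$, this holds by the definition of $P_v$. Otherwise it follows from (6) for $j^-$, because $|\tau_v(j^-)-y_j|\ge4\delta$ by (4). This proves (6).

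Since $\sum_{j\ne v}\tau_v(j)u_j=\xi_v$, it follows that
$$|z-\xi_v-t_vu_v|\le2K\delta^3\quad\text{on }P_v.\tag{7}$$

We now evaluate $\log|Q|$ on $P_v$. For $j\prec v$, replace $\log|t_j|$ by $\log|y_{j^+}|$. For $j\not\preceq v$, write $\log|t_j|=\log r_j-\log|t_{j^-}-y_j|$, and replace $t_{j^-}$ by $\tau_v(j^-)$ unless $j^-=v$. By (4) and (6), each replacement changes the logarithm by at most $\delta^2$. Therefore
$$\log|Q|=\Lambda_v+n_v\log|t_v|-\sum_{w\in\operatorname{ch}(v)}n_w\log|t_v-y_w|+\theta,\qquad|\theta|\le2n\delta^2\le1,\tag{8}$$
where
$$\Lambda_v=\log Q_0+\sum_{j\prec v}n_j\log|y_{j^+}|+\sum_{j\not\preceq v}n_j\log r_j-\sum_{j\not\preceq v,\ j^-\ne v}n_j\log|\tau_v(j^-)-y_j| .$$

Compare this constant for $v$ and for a child $w$. In passing to $w$, the first sum gains the term $j=v$, and the second loses the term $j=w$. The third gains the siblings of $w$ and loses the children of $w$. All other terms are unchanged. Hence
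$$\Lambda_w-\Lambda_v=n_v\log|y_w|-n_w\log r_w-\sum_{j\in\operatorname{ch}(v)\setminus\{w\}}n_j\log|y_w-y_j|+\sum_{j\in\operatorname{ch}(w)}n_j\log|y_j| .$$
By (5), this equals $2n_v-2n_w$. Choose $Q_0$ so that $\Lambda_o=-2n_o$. Then $\Lambda_v=-2n_v$ for every $v$.

**Step 5: the boundary.** At a point of $\partial\Omega$, we have $|t_v|=e^3$ for some $v$, and the point lies in $P_v$. There $\log|t_v-y_w|\le4$ for each child $w$. By (8), the definition of $n_v$, and (7),
$$\log|Q|\ge n_v-4S_v-1\ge\tfrac12n_v-1\ge21|u_v|+1\ge|\operatorname{Im}z|.$$
The last inequality uses that $\xi_v$ is real and $e^3<21$. This proves property 2.

**Step 6: the base points.** Let $\zeta_v$ be the point at which $t_v=\delta$. It lies in $P_v$ by (4), and then in $\Omega$ by (6). By (8),
$$\log|Q(\zeta_v)|\le-2n_v-Ln_v+LS_v+1\le-L,$$
so $|Q(\zeta_v)|\le\delta\le\varepsilon/8$. By (7), $|z(\zeta_v)-\xi_v|\le2K\delta$. Adding the displacement from Step 1, the distance to the original base point is at most $6K^2\delta\le\varepsilon/8$. This proves property 3. ∎

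## Appendix B. Proofs

### B.1 Proposition 4.1

Let $u(x)=\sigma(a\cdot x-b)/(1+|a|+|b|)^\kappa$. It suffices to show that, for every $M$,
$$|R_ku(\omega,b')|\le C(k+|b'|)^{-M}$$
outside the box of $(a,b)$. Summing over the neurons and integrating then gives the first assertion, and (3) gives the second.

The function $u$ is bounded on $B$, uniformly in $(a,b)$. For $|b'|\ge2k$, the estimate follows from the decay of $\rho$. For $a=0$, it follows from (2) and the decay of $\widehat\chi$. So assume $|b'|<2k$ and $a\neq0$, and put $\omega_0=a/|a|$ and $t_0=b/|a|$. By (S), the derivatives of $u$ of order $r$ are $O(|\omega_0\cdot x-t_0|^{-r})$ on $B$.

Suppose first that $|\omega\mp\omega_0|>k^{\eta-1}$ for both signs. Then the component of $\omega$ orthogonal to $\omega_0$ has length at least $k^{\eta-1}/\sqrt2$, and $u$ is constant in that direction. Integrating by parts $r$ times in that direction gives $\widehat{\chi u}(\tau k\omega)=O(k^{-\eta r})$ for $\tau\in[\frac12,3]$. Now apply (2) with $r$ large.

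Otherwise, say $|\omega-\omega_0|\le k^{\eta-1}$ and $|b'-kt_0|>4k^\eta$. The other sign is treated in the same way. With a smooth cutoff at scale $k^{\eta-1}$, write $u=u_1+u_2$, where $u_1$ is supported in $|\omega_0\cdot x-t_0|\le2k^{\eta-1}$ and $u_2$ vanishes on $|\omega_0\cdot x-t_0|\le k^{\eta-1}$.

On the support of $\chi u_1$ we have $|k\omega\cdot x-b'|\ge k^\eta$, so the decay of $\rho$ bounds $R_ku_1(\omega,b')$. The derivatives of $\chi u_2$ of order $r$ are $O(k^{(1-\eta)r})$. Hence $\widehat{\chi u_2}(\tau k\omega)=O(k^{-\eta r})$, and (2) bounds $R_ku_2(\omega,b')$. ∎

### B.2 Theorem 4.2

The points of $\Xi$ are at least $1/4$ apart. Majorize $\mathbf 1_B$ by a nonnegative Schwartz function $\phi$ and expand the square. This gives $\|f_\Xi\|_2^2\le\sum_{\xi,\xi'}|\widehat\phi(\xi-\xi')|\le CN$.

We have
$$\widehat{\chi f_\Xi}=\tfrac12\sum_{\xi\in\Xi}\big(\widehat\chi(\cdot-\xi)+\widehat\chi(\cdot+\xi)\big).$$
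All terms are nonnegative, so the square is at least $\frac14\sum_\xi\widehat\chi(\cdot-\xi)^2$. For $k\ge4$, the factor $\widehat\rho(|\cdot|/k)$ equals $1$ on the unit ball around each $\xi$. Thus (3) gives
$$\|R_kf_\Xi\|_{L^2}^2\ge cNk^{-m}.$$

By the separation of directions, at most $Cr^{m-1}$ points of $\Xi$ lie within distance $r\ge1$ of any line through the origin. So (2) gives
$$|R_kf_\Xi(\omega,b)|\le\frac Ck\sum_{\xi\in\Xi}\big(1+\operatorname{dist}(\xi,\mathbb R\omega)\big)^{-m}\le\frac Ck .$$

Use boxes with parameter $\eta/(2m)$ in place of $\eta$. Each has measure at most $Ck^{1-m+\eta/2}$. The squared norm of $R_kf_\Xi$ on their union $D$ is therefore at most
$$C\cdot Nk^{1-\eta}\cdot k^{1-m+\eta/2}\cdot k^{-2}=CNk^{-m-\eta/2}.$$
For large $k$, at least half of the squared norm lies in $D^c$. There $R_kg$ is smaller than any power of $1/k$, by Proposition 4.1. Hence
$$\|R_k(f_\Xi-g)\|_{L^2}\ge c\sqrt N\,k^{-m/2},\tag{9}$$
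and (3) completes the proof. ∎

### B.3 Proposition 4.3

Let $\phi(t)=\tanh(t+1)-\tanh(t-1)$. Then $\phi(t)=O(e^{-2|t|})$ and
$$\widehat\phi(\tau)=\frac{2\pi\sin\tau}{\sinh(\pi\tau/2)},$$
which is bounded away from zero on $[-1,1]$. Put $d=\log^{-2}q$. For $|\tau|\le1$, Poisson summation gives
$$d\sum_{l\in\mathbb Z}e^{i\tau ld}\phi(t-ld)=\sum_{j\in\mathbb Z}\widehat\phi(\tau+2\pi j/d)\,e^{i(\tau+2\pi j/d)t}=\widehat\phi(\tau)e^{i\tau t}+O(e^{-1/d}).$$
For $|t|\le k$, the terms with $|ld|>k+1/d$ contribute $O(e^{-1/d})$. At most $Ck/d^2$ terms remain. Divide by $\widehat\phi(\tau)$, and take $t=k\omega\cdot x$ and $\tau=\lambda/k$. ∎

### B.4 Proposition 4.4

Take $n,z,Q,\Omega$ from Lemma A.1. Since $z$ is odd and has real coefficients, $a(\tau):=iz(i\tau)$ belongs to $\mathbb R^m$ for small real $\tau$. Let $V\subset C(B)$ be the complex span of
$$\partial_\tau^l\,e^{a(\tau)\cdot x}\big|_{\tau=0},\qquad0\le l<n .$$

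Let $\nu$ be a complex measure on $B$ of total variation at most $1$ that annihilates $V$. Put
$$F(\zeta)=\int_Be^{iz(\zeta)\cdot x}\,d\nu(x).$$
Then $F$ is holomorphic near $\overline\Omega$. Since $F(i\tau)=\int e^{a(\tau)\cdot x}d\nu$, it vanishes to order at least $n$ at $0$. By property 1, $F/Q$ is holomorphic near $\overline\Omega$.

We have $|F|\le e^{|\operatorname{Im}z|}$, so property 2 gives $|F/Q|\le1$ on $\partial\Omega$. By the maximum principle, $|F|\le|Q|$ in $\Omega$. Property 3 now yields
$$\Big|\int e^{i\xi_v\cdot x}d\nu\Big|\le|F(\zeta_v)|+(e^{\varepsilon/8}-1)\le\frac{3\varepsilon}8 .$$
By the Hahn–Banach theorem, each $e^{i\xi_v\cdot x}$ has distance at most $3\varepsilon/8$ from $V$. Hence $f$ is within $\varepsilon/2$ of the real part of an element of $V$.

Replace the derivatives by forward difference quotients with a common step $d\to0$. This shows that every element of $V$ is a uniform limit of combinations of the $n$ real exponentials $e^{a(jd)\cdot x}$, $0\le j<n$. Taking real parts, $f$ is within $3\varepsilon/4$ of a real combination of $n$ real exponentials.

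Fix this combination. By (E), each of its exponentials is a uniform limit on $B$ of one neuron plus a constant. All the constants together require one more neuron, with $a=0$. So width $n+1$ suffices. ∎

### B.5 Proposition 4.5 and Theorem 4.6

(a) A depth-first traversal of the spanning tree gives an enumeration $\xi^1,\dots,\xi^N$ of $\Xi$ with
$$\sum_{l=1}^N|\xi^l-\xi^{l-1}|\le2\ell(\Xi),\qquad\xi^0=0 .$$
Let $T=\lceil(N+1)^{1/h}\rceil$. For $1\le l\le N$, obtain $l'$ from $l$ by replacing its last nonzero digit in base $T$ by zero.

Take a root $v_0$ with vector $0$. Let $v_l$ be a child of $v_{l'}$ with $y=1$ and vector $\xi^l-\xi^{l'}$. Its base point is $\xi^{l'}$. Give each $v_l$, $l\geq1$, a further child with $y=1$ and vector $0$, whose base point is $\xi^l$. Since $l$ has at most $h$ digits, the height is at most $h+1$.

For each position of the last nonzero digit, a given unit interval with integer endpoints lies in fewer than $T$ of the intervals $[l',l]$. By the triangle inequality, $\sum_l|\xi^l-\xi^{l'}|\le2hT\ell(\Xi)$. The size is therefore at most $2N+1+2hT\ell(\Xi)$.

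(b) Let $T=\lceil N^{1/m}\rceil$ and $G=\{jk/T:j\in\mathbb Z,\ |j|\le T\}$. For $0\le l\le m-1$ and $\gamma\in G^l$, take a vertex with base point $(\gamma,0)$ and with vector $k$ times the $(l+1)$-th coordinate vector. For $l\geq1$, its parent is obtained by deleting the last entry of $\gamma$. These vertices have total size at most $C(1+k)T^{m-1}$.

Every $\xi\in\Xi$ is within $\sqrt m\,k/T$ of a segment of level $m-1$. Attach at the nearest point a child whose vector leads to $\xi$, and give this child a leaf based at $\xi$. This adds at most $N(2+\sqrt m\,k/T)$ to the size, and the height is $m+1$.

Theorem 4.6 follows from (a) and Proposition 4.4. ∎

### B.6 Theorem 4.7

The frequencies $(k,n,0,\dots,0)$, $1\le n\le k$, satisfy the hypotheses of Theorem 4.2 with $N=k$. Thus $\|f_k\|_2\le C\sqrt k$. So the series converges, and its terms beyond scale $k$ have total norm $O(k^{-2\alpha})$.

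(a) These frequencies are base points of a segment tree of height $2$ and size $3k+2$. The root has vector $(k,0,\dots,0)$. Its child has $y=1$ and vector $(0,k,0,\dots,0)$. The leaves have $y=n/k$ and vector $0$.

Apply Proposition 4.4 with $\varepsilon=k^{-2\alpha-1}$ to each term of scale at most $k$, after normalizing its mass. The total mass is $O(\sqrt k)$. We obtain width $O(k\log^2k)$ and error $O(k^{-2\alpha})$. Choose $k\asymp p/\log^2p$.

(b) Fix $0<\eta<1$. Let $k$ be the least power of $8$ with $k^{2-\eta}\ge p$, and let $g$ have width at most $p$ and weight at most $p^A$. The weight of $k^{2\alpha+1/2}g$ is bounded by a fixed power of $k$. For large $p$, (9) gives
$$\|R_k(k^{-2\alpha-1/2}f_k-g)\|_{L^2}\ge ck^{-2\alpha-m/2}.$$

For another scale $k'$, the frequencies of $f_{k'}$ are at distance at least $\max(k,k')/4$ from $\{k/2\le|\xi|\le3k\}$. By the identity in (3), $\|R_kf_{k'}\|_{L^2}=O(\max(k,k')^{-M})$ for every $M$. The other scales are thus negligible, and (3) gives
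$$\|f-g\|_2\ge ck^{-2\alpha}\ge cp^{-2\alpha/(2-\eta)} .$$
Since $\eta$ is arbitrary, the lower bound follows.

For the upper bound with tanh, apply Proposition 4.3 with $q=k$ to every wave of scale at most $k$. This uses $O(k^2\log^4k)$ neurons with bounded output weights, and the error is $O(k^{-2\alpha})$. ∎

### B.7 Theorem 4.8

**Sampling the spectrum.** Let $f\in\mathcal B^s$. Multiply its integral representation by a smooth function that equals $1$ on $B$ and is supported in $(-\pi,\pi)^m$, and expand in a Fourier series. The Fourier transform of the cutoff decays rapidly, so on $B$
$$f=\sum_{n\in\mathbb Z^m}\gamma_ne^{in\cdot x},\qquad\sum_n(1+|n|)^s|\gamma_n|\le C .$$

Let $q$ be large. Put $k_j=2^jq^{1/m}$ for $0\le j\le J$, where $J$ is the largest index with $k_J\le q$. Let $F_0$ be the part of the series with $|n|_\infty\le k_0$. For $j\ge1$, let $F_j$ be the part with $k_{j-1}<|n|_\infty\le k_j$, which has mass $\mu_j\le Ck_j^{-s}$. The rest of the series has mass $O(q^{-s})$.

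Given $1\le N_j\le2q$, draw $N_j$ frequencies of $F_j$ independently, with probabilities $|\gamma_n|/\mu_j$. Let $\widetilde F_j$ be the average of the corresponding waves $\mu_j(\gamma_n/|\gamma_n|)e^{in\cdot x}$. It has mean $F_j$ and mass at most $\mu_j$, and both functions are $Cq\mu_j$-Lipschitz. Hoeffding's inequality and a union bound over a $q^{-2}$-net of $B$ give a realization with
$$\|F_j-\widetilde F_j\|_\infty\le Ck_j^{-s}\sqrt{\frac{\log q}{N_j}}.\tag{10}$$

**Proof of (a).** Take $N_j=\lceil(q/k_j)^{m/(m-1)}\rceil$. By Proposition 4.5(b), the frequencies of $\widetilde F_j$ lie in a segment tree of height $m+1$ and size $O(q)$. So do the $O(q)$ frequencies of $F_0$.

Apply Proposition 4.4 with $\varepsilon=q^{-s-1}$ to the real part of each of these $O(\log q)$ sums. The total width is $O(q\log^{m+2}q)$. By (10), the error is at most
$$C(\log q)^{3/2}\max_{q^{1/m}\le k\le q}k^{-s}(k/q)^{\frac m{2m-2}}=C(\log q)^{3/2}\max\big\{q^{-\frac12-\frac sm},\,q^{-s}\big\}.$$
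Choose $q\asymp p/\log^{m+2}p$.

**Proof of (b).** We use Warren's theorem (1968), in the form given by Goldberg and Jerrum (1995). If $M\ge P$, then $M$ real polynomials of degree at most $\Delta\geq1$ in $P$ variables realize at most $(8e\Delta M/P)^P$ sign vectors in $\{-1,0,1\}^M$.

Let $k=\lceil(C_1p\log p)^{1/m}\rceil$, $I=\{0,\dots,k-1\}^m$ and $M=k^m$. At $n\in I$, a tanh network has the value
$$\sum_{j=1}^pc_j\frac{\beta_j\alpha_j^n-1}{\beta_j\alpha_j^n+1},\qquad\beta_j>0,\quad\alpha_j\in(0,\infty)^m,$$
in multi-index notation. After clearing the positive denominators, this is a polynomial of degree at most $3pmk$ in $P=(m+2)p$ parameters. So networks of width $p$ realize at most $(66k^{m+1})^{P}$ sign vectors on $I$. This is less than $e^{M/8}$ if $C_1$ is large enough in terms of $m$.

By Hoeffding's inequality, a uniformly random $\epsilon\in\{\pm1\}^I$ differs from a given sign vector in fewer than $M/4$ places with probability at most $e^{-M/8}$. Hence some $\epsilon$ differs from every realized sign vector in at least $M/4$ places.

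Let $d=1/(k\sqrt m)$. Take $\psi\in C_c^\infty((0,1)^m)$ equal to $1$ on $Y=[\frac14,\frac34]^m$, and put
$$f(x)=\sum_{n\in I}\epsilon_n\psi(x/d-n).$$
This function is supported in $B$. For any network $g$ of width $p$ and any $y\in Y$, the map $n\mapsto g(d(n+y))$ is again a network of width $p$. So $|f-g|\ge1$ at $M/4$ or more of the points $d(n+y)$. Integrating over $y\in Y$ gives $\|f-g\|_2^2\ge(d/2)^mM/4\ge c$.

The derivatives of $f$ of order $r$ have $L^2$ norm $O(k^r)$. By Plancherel's theorem and the Cauchy–Schwarz inequality with $r>s+m/2$,
$$\int(1+|\xi|)^s|\widehat f(\xi)|\,d\xi\le Ck^{s+m/2}.$$
Thus $ck^{-s-m/2}f\in\mathcal B^s$, which proves (b).

**Proof of (c), lower bound.** Take $\Xi$ as in Theorem 4.2, on the sphere of radius $k$. Then $(1+k)^{-s}N^{-1}f_\Xi\in\mathcal B^s$. If $p\le Nk^{1-\eta}$ and $k$ is large, its distance from tame networks of width $p$ is at least $ck^{-s}N^{-1/2}$. Here we use that, after rescaling, the weight is still bounded by a fixed power of $k$.

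The choice $N=1$, $k\asymp p^{1/(1-\eta)}$ gives the exponent $s$ as $\eta\to0$. The choice $N\asymp k^{m-1}$, $k\asymp p^{1/(m-\eta)}$ gives the exponent
$$\frac{s+(m-1)/2}m=\frac12+\frac{2s-1}{2m}.$$

**Proof of (c), upper bound.** Take $N_j=\lceil q/k_j\rceil$ in (10), and apply Proposition 4.3 to every wave of every $\widetilde F_j$. This uses $O(q\log^5q)$ neurons.

It remains to treat $F_0$. Write each of its frequencies as $\lambda\vartheta$, where $|\lambda|\le k_0$, one coordinate of $\vartheta$ equals $1$, and the others lie in $[-1,1]$. Interpolate $e^{i\lambda\vartheta\cdot x}$ in each of these other coordinates at $\lceil6k_0\rceil$ Chebyshev nodes. The error is $O(2^{-k_0})$, and the Lebesgue constant in each coordinate is $O(\log q)$.

This replaces $F_0$ by a sum of mass $O(\log^{m-1}q)$, whose frequencies have length $O(k_0)$ and lie on $O(k_0^{m-1})$ fixed lines through the origin. Proposition 4.3 handles all these lines with $O(k_0^m\log^4q)=O(q\log^4q)$ neurons.

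Take real parts and choose $q\asymp p/\log^5p$. For large $p$, the network has width at most $p$ and weight at most $p^2$. Its error is at most
$$C(\log q)^{3/2}\max_{q^{1/m}\le k\le q}k^{-s}(k/q)^{1/2}=C(\log q)^{3/2}\max\big\{q^{-\frac12-\frac{2s-1}{2m}},\,q^{-s}\big\}.$$
This completes the proof. ∎

## References

- Barron, A. R. (1992). Neural net approximation. *Proc. 7th Yale Workshop on Adaptive and Learning Systems*, 69–72.
- Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 930–945.
- Bartlett, P. L. and Williamson, R. C. (1996). The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. *Neural Computation* 8, 625–628.
- Bioli, I., Gonnella, I. C., Marcati, C. and Pichi, F. (2026). Irreducible shallow tanh neural networks are a manifold. arXiv:2611.30553.
- Candès, E. J. (1998). *Ridgelets: Theory and Applications*. PhD thesis, Stanford University.
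- Candès, E. J. (2002). New ties between computational harmonic analysis and approximation theory. In *Approximation Theory X*, Vanderbilt University Press.
- DeVore, R. A. and Temlyakov, V. N. (1995). Nonlinear approximation by trigonometric sums. *J. Fourier Anal. Appl.* 2, 29–48.
- Few, L. (1955). The shortest path and the shortest road through $n$ points. *Mathematika* 2, 141–144.
- Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 131–148.
- Maiorov, V. E. and Meir, R. (2000). On the near optimality of the stochastic approximation of smooth functions by neural networks. *Adv. Comput. Math.* 13, 79–103.
- Makovoz, Y. (1996). Random approximants and neural networks. *J. Approx. Theory* 85, 98–109.
- Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation* 8, 164–177.
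- Murata, N. (1996). An integral representation of functions using three-layered networks and their approximation bounds. *Neural Networks* 9, 947–956.
- Siegel, J. W. and Xu, J. (2022). High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions. *Appl. Comput. Harmon. Anal.* 58, 1–26.
- Siegel, J. W. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* 24, 481–537.
- Sonoda, S., Ishikawa, I. and Ikeda, M. (2021). Ridge regression with over-parametrized two-layer networks converge to ridgelet spectrum. *AISTATS*. arXiv:2007.03441.
- Sonoda, S., Ishikawa, I., Ikeda, M., Hagihara, K., Sawano, Y., Matsubara, T. and Murata, N. (2018). The global optimum of shallow neural network is attained by ridgelet transform. arXiv:1805.07517.
- Wang, Y. (2026). Sharp approximation rates for shallow ReLU neural networks on critical Besov classes. arXiv:2609.06418.
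- Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 167–178.
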